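# Optimal continuous bases for the maximal deviation of projection estimates of Lévy densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gumbel limit of the maximal deviation of a projection estimate contains a constant that depends on the basis. We find the infimum of this constant over all continuous orthonormal systems of $J+1$ functions. It equals
$$\frac12+(J-1)\Big(\frac3\pi\arccos\frac1{\sqrt3}-\frac12\Big)\approx0.412\,J,$$
while the trigonometric basis gives about $0.577J$. The proof identifies a shortest connected set of lines carrying a decomposition of the identity: it is a Steiner tree through an orthonormal basis. We also show that a standard Gaussian combination of any $J+1$ continuous orthonormal functions has at least $J/2$ zeros on average, and that this bound is sharp.

**Contents.** 1. Introduction. 2. Set-up. 3. Main results. 4. Paths. 5. Trees. 6. Extremal bases. 7. Discussion. A. Some proofs.

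## 1. Introduction

Let $X_t$ be a real Lévy process whose Lévy measure $\nu$ has a density $s$. It is observed at times $0,\Delta,\dots,n\Delta$, where $\Delta\to0$ and $T=n\Delta\to\infty$. To estimate $s$ on a window $D$, one cuts $D$ into $m$ cells and projects the empirical measure of the increments onto $J+1$ orthonormal functions in each cell. Confidence bands then rest on the law of the maximal deviation of this estimate.

This law was first studied by Figueroa-López [5]. Konakov and Panov [9] reduced it to the tail of the supremum of the Gaussian process $\sum_jZ_j\psi_j(t)$, and treated the trigonometric, Legendre and Haar bases by three different methods. Konakov, Panov and Piterbarg [10] obtained accompanying laws for density estimates whose Gaussian process has finitely many points of maximal variance. In all these papers the basis is given in advance. The three sets of constants in [9] suggest a question which does not seem to have been asked: *which basis is the best, and how small can the constant be?*

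If jumps are allowed, the histogram is the best. This follows quickly from a known argument in convex geometry. The real problem concerns continuous bases, for which the constant is the length of a curve, as in the tube formula of Hotelling and Naiman [12]. One has to find out how short orthonormality allows this curve to be.

The Dvoretzky–Rogers lemma [2] gives a lower bound of order $J$, with a constant that is not sharp. The closest exact result is due to King and Mixon [6], who found the shortest spherical 2-design curves in odd dimensions. In our terms, they showed that the trigonometric basis traces the shortest path among periodic bases with $\psi_0\equiv1$, constant variance and constant speed. Their Fourier argument relies on the constant speed, and we shall see that the conclusion fails without it.

The length of the path also gives the expected number of zeros of the process (Edelman and Kostlan [3]). This number has been studied for particular systems. For instance, it is asymptotic to $J/\sqrt3$ for a large class of orthogonal polynomials [11].

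We prove two sharp inequalities, valid for every $J$. The first bounds the length of the path, and hence the number of zeros, for an arbitrary orthonormal system. The second allows the path to retrace itself, and gives the optimal constant in the Gumbel limit.

Section 2 fixes the notation and Section 3 states the results. Sections 4 and 5 prove the two inequalities, and Section 6 shows that they are sharp. Section 7 discusses their scope. The probabilistic reductions are in the Appendix.

## 2. Set-up

**Basis functions.** Fix $J\ge1$ and put $d=J+1$. A *basis* is a vector $\psi=(\psi_0,\dots,\psi_J)$ of real functions of bounded variation on $[0,1]$ with $\int_0^1\psi\psi^\top dt=I$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$\Upsilon(t)=\langle Z,\psi(t)\rangle,\qquad \sigma(t)=|\psi(t)|,\qquad \gamma(t)=\psi(t)/\sigma(t)\quad\text{where }\sigma(t)>0 .$$

We represent lines in $\mathbb R^d$ by unit vectors. The space of lines has the metric $\operatorname{dist}(e,e')=\arccos|\langle e,e'\rangle|$ and the one-dimensional Hausdorff measure $\mathcal H^1$. For a continuous basis with $\sigma>0$ we define
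$$\ell(\psi)=\mathcal H^1\big(\{\mathbb R\psi(t):0\le t\le1\}\big)<\infty .$$
Such a basis *separates points* if the lines $\mathbb R\psi(t)$, $0\le t<1$, are distinct. The Legendre and trigonometric bases have this property. For the latter, $J$ is even, $\sigma\equiv\sqrt d$ and $\ell(\psi)=|\gamma'|=\pi\sqrt{J(J+2)/3}$.

**Projection estimates.** Let $D=[a,b)$ with $0<a<b$. Put $\delta=(b-a)/m$, $x_p=a+(p-1)\delta$ and $D_p=[x_p,x_p+\delta)$. For $x\in D_p$ write $t(x)=(x-x_p)/\delta$, and let $\varphi_p(x)=\psi(t(x))\mathbf 1\{x\in D_p\}$. The estimate of [5, 9] is
$$\hat s_n(x)=\frac1{T\delta}\sum_{k=1}^n\big\langle\varphi_p(X_{k\Delta}-X_{(k-1)\Delta}),\varphi_p(x)\big\rangle,\qquad x\in D_p .$$

**Bands.** A *profile* is a Borel function $w$ on $[0,1]$ with $\inf w>0$ and $\int_0^1w^2=d$. We study
$$\mathscr Z_n=\sqrt{T\delta}\,\sup_{x\in D}\frac{|\hat s_n(x)-\mathbb E\hat s_n(x)|}{w(t(x))\sqrt{s(x)}},\qquad \zeta=\sup_{0\le t<1}\frac{|\Upsilon(t)|}{w(t)} .$$
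The choice $w\equiv\sqrt d$ gives the statistic of [9], up to scaling, and $w=\sigma$ gives the studentized one. For a given $u$, the events $\{\mathscr Z_n\le u\}$ describe bands with the same mean square width relative to $\sqrt s$, whatever $\psi$ and $w$ are. It is therefore fair to compare their probabilities.

## 3. Main results

We assume that $s$ is positive and Lipschitz on $[a,b]$. As in [5, 9], we also assume that for some $q$ and all small $\Delta$,
$$\sup_{x\in[a,b]}\big|\Delta^{-1}\mathbb P\{X_\Delta\ge x\}-\nu([x,\infty))\big|\le q\Delta. \tag{1}$$
The pair $(\psi,w)$ is fixed, and as $n\to\infty$,
$$m\to\infty,\qquad m\Delta\ln m\to0,\qquad T^{-1}m\ln m\,\ln^2n\to0. \tag{2}$$
The first statement is a version of the Gaussian reduction of [5, 9].

**Proposition 3.1.** *On a suitable probability space there are independent copies $\zeta_1,\dots,\zeta_m$ of $\zeta$ such that $\mathscr Z_n-\max_p\zeta_p=o_{\mathbb P}(1/\sqrt{\ln m})$.*

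*Proof.* See Appendix A.1. ∎

**Theorem 3.2.** *Let $\psi$ and $w$ be continuous. Then for every real $y$,*
$$\lim_{n\to\infty}\mathbb P\{\mathscr Z_n^2\le2\ln m+2y\}=\begin{cases}\exp\{-\pi^{-1}\ell(\psi)e^{-y}\},& w=\sigma,\\ 0,& w\ne\sigma.\end{cases}$$

*Proof.* See Appendix A.2. ∎

So the best profile is $\sigma$, and it remains to minimize $\ell(\psi)$. Put
$$\theta=\arccos\frac1{\sqrt3},\qquad \ell_J=\frac\pi2+(J-1)\Big(3\theta-\frac\pi2\Big).$$
The next theorem is our main result.

**Theorem 3.3.** *Among continuous bases with $\sigma>0$,*
$$\inf\ell(\psi)=\ell_J,\qquad \inf\{\ell(\psi):\psi\text{ separates points}\}=\frac{\pi J}2 .$$
*Both infima are unchanged under either one of the following restrictions:*

(a) *the span of $\psi_0,\dots,\psi_J$ contains the constants;*

(b) $\sigma\equiv\sqrt d$.

*Consequently, taking the supremum over all continuous $\psi$ and $w$,*
$$\boxed{\ \sup_{\psi,w}\ \lim_{n\to\infty}\mathbb P\{\mathscr Z_n^2\le2\ln m+2y\}=\exp\Big\{-\frac{\ell_J}\pi e^{-y}\Big\}.\ }$$

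*Proof.* The lower bounds are proved in Sections 4.2 and 5.5, and the upper bounds in Section 6. ∎

Restriction (b) shows that the answer is the same for the statistic of [9]. Under restriction (a) the bias is $O(m^{-1}+m\Delta)$, as shown in Appendix A.1. In that case $\mathbb E\hat s_n$ may be replaced by $s$ whenever $(m^{-1}+m\Delta)\sqrt{T\ln m/m}\to0$.

The table compares the values of $\ell/\pi$.

| | $J=2$ | $J=4$ | $J=10$ | $J\to\infty$ |
|---|---|---|---|---|
| trigonometric basis | 1.633 | 2.828 | 6.325 | $0.577J$ |
| infimum over bases separating points | 1 | 2 | 5 | $0.5J$ |
| infimum over all continuous bases | 0.912 | 1.737 | 4.210 | $0.412J$ |

Theorem 3.3 comes from the following geometric fact.

**Theorem 3.4.** *Let unit vectors $e_1,\dots,e_N\in\mathbb R^d$ and numbers $c_i\ge0$ satisfy*
$$\sum_{i=1}^Nc_ie_ie_i^\top=I. \tag{3}$$

(i) *We have $\sum_{i<N}\operatorname{dist}(e_i,e_{i+1})\ge\pi J/2$.*

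(ii) *Every compact path-connected set $K$ of lines containing $e_1,\dots,e_N$ satisfies $\mathcal H^1(K)\ge\ell_J$.*

*Both bounds are attained when the $e_i$ form an orthonormal basis.*

*Proof.* See Sections 4.2, 5 and 6.1. ∎

Part (i) has a consequence of independent interest.

**Theorem 3.5.** *Let $\psi_0,\dots,\psi_J$ be continuous real functions on an interval, orthonormal with respect to an arbitrary Borel measure $\mu$. Then*
$$\boxed{\ \mathbb E\,\#\Big\{t:\sum_{j=0}^JZ_j\psi_j(t)=0\Big\}\ge\frac J2.\ }$$
*The bound cannot be improved, even for Lebesgue measure on $[0,1]$.*

*Proof.* See Sections 4.2 and 6.2. ∎

Finally, we record what happens when jumps are allowed.

**Proposition 3.6.** *For every basis, every profile and every $u>0$,*
$$\mathbb P\{\zeta\le u\}\le\mathbb P\{|Z_0|\le u\}^{d}.$$
*Equality holds for the histogram with $d$ equal bins and $w\equiv\sqrt d$.*

*Proof.* See Appendix A.3. ∎

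For the histogram, $\mathscr Z_n^2=2\ln m-\ln\ln m+O_{\mathbb P}(1)$. Thus continuity costs $\ln\ln m$ in the squared critical value, and Theorem 3.3 gives the best possible constant term.

## 4. Paths

### 4.1. Rotating a hyperplane

Let $S$ be a symmetric matrix with $0\preceq S\preceq I$, and let $e$ be a unit vector. Throughout Sections 4 and 5 we use the block form
$$S=\begin{pmatrix}\alpha&v^\top\\ v&A\end{pmatrix}\quad\text{on }\mathbb Re\oplus e^\perp .$$
Thus $\alpha=\langle Se,e\rangle$, $v=Se-\alpha e$, and $A$ is the compression of $S$ to $e^\perp$. The blocks of a matrix $S_i$ are denoted by $\alpha_i,v_i,A_i$.

Let $\lambda_i$ be the eigenvalues of $A$, and let $z_i$ be the coordinates of $v$ in a corresponding orthonormal eigenbasis. Since $S\succeq0$ and $I-S\succeq0$, we have $z_i=0$ whenever $\lambda_i\in\{0,1\}$. Moreover, the Schur complements
$$\beta_0=\alpha-\sum\frac{z_i^2}{\lambda_i},\qquad\beta_1=1-\alpha-\sum\frac{z_i^2}{1-\lambda_i}$$
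are nonnegative, where the sums run over $0<\lambda_i<1$. Let $\beta=\beta_{S,e}$ be the measure with masses $z_i^2/(\lambda_i(1-\lambda_i))$ at these $\lambda_i$, mass $\beta_0$ at $0$ and mass $\beta_1$ at $1$. It is a probability measure, and for every real function $g$,
$$\int x\,d\beta=1-\alpha,\qquad\int x(1-x)g(x)^2\,d\beta=|g(A)v|^2. \tag{4}$$
In particular, $|v|\le1/2$.

**Lemma 4.1.** *Let $g(x)=\int_0^xg'$, where $g':[0,1]\to[0,\infty]$ is continuous. Suppose that $4x(1-x)g'(x)^2\le R(x)$ on $(0,1)$ for a polynomial $R$ of degree at most two. If $S$ is fixed and $e$ moves along a geodesic at unit speed, then $\operatorname{tr}g(A)$ is a Lipschitz function of time, and almost everywhere*
$$\Big|\frac d{dt}\operatorname{tr}g(A)\Big|^2\le\int R\,d\beta .$$

*Proof.* First let $g'$ be bounded. With $\Pi=I-ee^\top$ we have $\operatorname{tr}g(A)=\operatorname{tr}g(\Pi S\Pi)$ and $\Pi'=-e'e^\top-ee'^\top$. Hence
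$$\frac d{dt}\operatorname{tr}g(A)=-2\langle g'(A)v,e'\rangle,$$
and (4) gives the claim. In general, apply the integrated bound to the functions $\int_0^x\min(g',k)$, which converge uniformly to $g$ as $k\to\infty$. ∎

The function
$$f(x)=\arcsin\sqrt x$$
satisfies $4x(1-x)f'(x)^2=1$. Therefore $\Theta(S,e):=\operatorname{tr}f(A)$ is 1-Lipschitz in the line $e$. This special case of the lemma is a form of known perturbation bounds for principal angles [7, 13].

### 4.2. The length of a polygon

*Proof of Theorem 3.4(i).* Let $S_k=\sum_{i\le k}c_ie_ie_i^\top$. Adding a multiple of $ee^\top$ to $S$ does not change $A$. Hence
$$\Theta(S_{k+1},e_{k+1})=\Theta(S_k,e_{k+1})\le\Theta(S_k,e_k)+\operatorname{dist}(e_k,e_{k+1}).$$
Now sum over $k$, and use $\Theta(S_1,e_1)=0$ and $\Theta(I,e_N)=\pi J/2$. ∎

Let $\psi$ be orthonormal with respect to $\mu$. Under the probability measure $\sigma^2d\mu/d$, the matrix $\gamma\gamma^\top$ has mean $I/d$. The mean of an integrable finite-dimensional random vector lies in the convex hull of its values. So there are points $t_1<\dots<t_N$ with $\sigma(t_i)>0$ such that
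$$\text{(3) holds with }e_i=\gamma(t_i). \tag{5}$$

The values $\Upsilon(t_i)$ and $\Upsilon(t_{i+1})$ have opposite signs with probability
$$\pi^{-1}\arccos\langle e_i,e_{i+1}\rangle\ge\pi^{-1}\operatorname{dist}(e_i,e_{i+1}),$$
and in that case there is a zero between $t_i$ and $t_{i+1}$. Summing over $i$ proves the inequality of Theorem 3.5.

If $\psi$ separates points, the arcs of lines traced over the intervals $[t_i,t_{i+1}]$ have only finitely many common points. Each has measure at least $\operatorname{dist}(e_i,e_{i+1})$, so $\ell(\psi)\ge\pi J/2$.

## 5. Trees

### 5.1. Rooted trees

By a *tree* we mean a finite abstract tree whose vertices are assigned lines and whose edges are assigned geodesic arcs joining these lines. Its length $L$ is the sum of the lengths of the arcs.

**Lemma 5.1.** *Any finitely many points of a compact path-connected set $K$ of lines are among the vertices of a tree with $L\le\mathcal H^1(K)$.*

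*Proof.* Start from the first point. Join each further point to the part already built by a simple arc in $K$, stopped at its first contact with that part. This gives a finite topological tree in $K$ whose edges meet only at endpoints. The measure of each edge is at least the distance between its ends, so we may replace the edges by geodesics. ∎

We give the vertices $e_i$ masses $c_i\ge0$, put $S=\sum c_ie_ie_i^\top$, and mark a root $e$. Every such rooted tree is built by three operations.

* *Start:* take one vertex. Then $L=0$ and $A=0$.
* *Shift:* move the root along a new edge. The matrix $S$ does not change.
* *Union:* glue two trees at a common root. The quantities $L$, $S$ and $A$ add.

We only consider trees with $S\preceq I$. To handle unions we use Rotfel'd's inequality [14]: if $g$ is concave on $[0,\infty)$ with $g(0)=0$, and $A_1,A_2\succeq0$, then
$$\operatorname{tr}g(A_1+A_2)\le\operatorname{tr}g(A_1)+\operatorname{tr}g(A_2). \tag{6}$$

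The function $f$ is concave only on $[0,1/2]$. We therefore define two concave functions by
$$f_0(0)=f_1(0)=0,\qquad f_0'(x)=f'(\min(x,\tfrac12)),\qquad f_1'(x)=f'(\min(x,\tfrac13)).$$
Since $f_0'\le f'$, Lemma 4.1 and (6) give, by induction on the number of operations,
$$L\ge\operatorname{tr}f_0(A). \tag{7}$$
For $S=I$ this reads $L\ge(\pi/4+1/2)J\approx1.285J$. The sharp slope is $3\theta-\pi/2\approx1.295$, and reaching it requires a finer function of $(S,e)$.

### 5.2. The potential

On $[0,1]$ put
$$\eta=(f_1'-f')_+,\qquad H(x)=\int_0^x\eta,\qquad\varepsilon=H(1),\qquad\eta_*=\max\eta .$$
The function $\eta$ is continuous, supported on $[1/3,2/3]$ and symmetric about $1/2$. Since $f(2/3)=\theta$ and $f(1/3)=\pi/2-\theta$, we have
$$\eta_*=\frac3{2\sqrt2}-1=0.06066\ldots,\qquad\varepsilon=\frac1{2\sqrt2}-2\theta+\frac\pi2=0.01371\ldots$$
We shall use the inequalities
$$\eta_*<\tfrac1{16},\qquad\tfrac49\eta_*<2\varepsilon<\tfrac1{36},\qquad\eta(x)\le4\eta_*x(1-x). \tag{8}$$
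To check the last one, put $z=4x(1-x)$. On $[1/3,2/3]$ we have $\eta=1+\eta_*-z^{-1/2}$, and $z^{-1/2}\ge1+(1-z)/2\ge1+\eta_*(1-z)$.

Define the following functions of $(S,e)$:
$$U=\operatorname{tr}f_1(A),\qquad\xi=\operatorname{tr}H(S)-\operatorname{tr}H(A),\qquad W=\frac{1-\alpha}3-|v|^2,\qquad\omega=\xi+\frac38W_+^2,$$
$$V=U+\min(\omega,\varepsilon)+\varepsilon(1-2\operatorname{tr}S).$$
Note that $W\le1/3$. The eigenvalues of $A$ interlace those of $S$, so $0\le\xi\le\varepsilon$. Consequently,
$$U+\xi+\varepsilon(1-2\operatorname{tr}S)\le V\le U+2\varepsilon(1-\operatorname{tr}S). \tag{9}$$

The form of $V$ is suggested by the extremal tree of Section 6. Along each of its edges, $U$ grows by $\varepsilon$ more than the length. A branch with $k$ leaves has $2k-1$ edges and $\operatorname{tr}S=k$, which explains the last term. The term with $W$ is needed for trees carrying many small masses.

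### 5.3. Three properties of the potential

**Lemma 5.2.** *For fixed $S$, the function $V(S,e)$ is 1-Lipschitz in $e$.*

*Proof.* Let $R(x)=1-\frac94x(x-\frac23)$. By (4), $W=\int x(x-\frac23)\,d\beta$, so $\int R\,d\beta=1-\frac94W$.

We claim that $4x(1-x)f_1'(x)^2\le R(x)$. On $(0,1/3]$ the left side equals $1$, and $R\ge1$. On $[1/3,1]$ it equals $\frac92x(1-x)=R(x)-(1-\frac32x)^2$. This proves the claim.

Next, $U+\xi=\operatorname{tr}(f_1-H)(A)+\operatorname{tr}H(S)$ and $(f_1-H)'=\min(f_1',f')$. Thus Lemma 4.1 applies to $f_1-H$ both with the polynomial $R$ and with the constant $1$. Along a unit-speed geodesic we obtain, almost everywhere,
$$|U'|\le\sqrt{1-\tfrac94W},\qquad|(U+\xi)'|\le\sqrt{1-\tfrac94W_+}\le1-\tfrac98W_+ .$$
Differentiating $W=(1-\alpha)/3-|Se|^2+\alpha^2$ gives
$$W'=-2\big\langle(A-\alpha+\tfrac13)v,e'\big\rangle,$$
so $|W'|\le4/3$. Hence $|(\frac38W_+^2)'|\le W_+$, and $|(U+\omega)'|\le1$.

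Almost everywhere on $\{\omega\le\varepsilon\}$ we have $V'=(U+\omega)'$. On the open set $\{\omega>\varepsilon\}$ we have $V'=U'$, and $W>0$ there because $\xi\le\varepsilon$. In both cases $|V'|\le1$. ∎

**Lemma 5.3.** *If $\operatorname{tr}A\ge1/3$ and $\tau=\operatorname{tr}S<1$, then $V(S,e)\le V(S/\tau,e)$.*

*Proof.* The function $V$ is the minimum of
$$\operatorname{tr}f_1(A)+2\varepsilon-2\varepsilon\operatorname{tr}S\quad\text{and}\quad\operatorname{tr}(f_1-H)(A)+\operatorname{tr}H(S)+\tfrac38W_+^2+\varepsilon-2\varepsilon\operatorname{tr}S .$$
Evaluate both expressions at $rS$, where $1\le r\le1/\tau$, and apply $r\,d/dr$. Note that $rS\preceq I$.

The first term of each expression contributes at least $r\operatorname{tr}A\ge1/3$, because $f_1'\ge1$ and $(f_1-H)'\ge1$. The term $\operatorname{tr}H(rS)$ is nondecreasing. In terms of the blocks of $rS$,
$$r\,\frac{dW}{dr}=-\frac\alpha3-2|v|^2\ge-\frac56,$$
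so $\frac38W_+^2$ contributes at least $-\frac34\cdot\frac13\cdot\frac56=-\frac5{24}$. The last term contributes at least $-2\varepsilon$. Since $\frac13-\frac5{24}-\frac1{36}>0$, both expressions increase with $r$. ∎

**Lemma 5.4.** *Let $S_1,S_2\succeq0$ and $S_1+S_2\preceq I$. If $\operatorname{tr}S_2\le1/2$ and $\operatorname{tr}A_2\le1/3$, then*
$$V(S_1+S_2,e)\le V(S_1,e)+\operatorname{tr}f_0(2A_2).$$

*Proof.* Let $S=S_1+rS_2$ with $0\le r\le1$. By the definition of $W$,
$$\langle(S-S^2)e,e\rangle=(1-\alpha)(\alpha-\tfrac13)+W\le\tfrac19+W .$$
Together with (8), this gives $\langle\eta(S)e,e\rangle\le2\varepsilon+W_+/4$. Splitting $S_2$ into its blocks, we get
$$\frac{d\xi}{dr}=\operatorname{tr}(\eta(S)S_2)-\operatorname{tr}(\eta(A)A_2)\le\Big(2\varepsilon+\frac{W_+}4\Big)\alpha_2+\frac{|v_2|}8+\frac{\operatorname{tr}A_2}{16}.$$
Also,
$$\frac d{dr}\,\frac38W_+^2=\frac34W_+\Big(-\frac{\alpha_2}3-2\langle v,v_2\rangle\Big)\le-\frac{W_+}4\alpha_2+\frac{|v_2|}4 .$$
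When these are added, the terms with $W_+$ cancel.

Since $S_2\succeq0$, we have $|v_2|^2\le\alpha_2\|A_2\|\le\|A_2\|/2$. Moreover, $\operatorname{tr}A_2\le\operatorname{tr}\sqrt{A_2}$ and $\frac3{8\sqrt2}+\frac1{16}<\sqrt2-1$. Therefore
$$\frac{d\omega}{dr}\le2\varepsilon\operatorname{tr}S_2+(\sqrt2-1)\operatorname{tr}\sqrt{A_2}.$$
The right side is nonnegative, so it also bounds the increment of $\min(\omega,\varepsilon)$ over $0\le r\le1$. By (6),
$$V(S_1+S_2,e)-V(S_1,e)\le\operatorname{tr}f_1(A_2)+(\sqrt2-1)\operatorname{tr}\sqrt{A_2}.$$
Finally, $f_1=f_0$ on $[0,1/3]$, and $f_0(2x)-f_0(x)\ge(\sqrt2-1)\sqrt x$ because $f_0'(x)\ge1/(2\sqrt x)$. ∎

### 5.4. The induction

Call a rooted tree *large* if $\operatorname{tr}S\ge1$ or $\operatorname{tr}A\ge1/3$, and *small* otherwise. Since $f_0=f_1$ on $[0,1/3]$, inequality (7) shows that every small tree has $L\ge U$.

**Lemma 5.5.** *Every large tree satisfies $L\ge V(S,e)$.*

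*Proof.* We use induction on the number of operations, treating all choices of masses at once. If $\operatorname{tr}S<1$, divide all masses by $\operatorname{tr}S$. This preserves $L$ and the condition $S\preceq I$, and by Lemma 5.3 it does not decrease $V$. So we may assume that $\operatorname{tr}S\ge1$, and then $V\le U$ by (9).

For a single vertex, $V\le U=0=L$. If the last operation is a shift, the preceding tree has the same $S$ and is large, so the claim follows from Lemma 5.2. Suppose that the last operation is a union of two trees with data $(L_i,S_i,U_i)$, $i=1,2$. Up to relabelling, there are three cases.

**1.** *Both trees are small.* Then $L\ge U_1+U_2\ge U\ge V$ by (6).

**2.** *The first tree is large, and the second is large or has $\operatorname{tr}S_2\ge1/2$.* Then both satisfy $L_i\ge U_i+\varepsilon(1-2\operatorname{tr}S_i)$. For a large tree this follows from the induction hypothesis and (9), and for a small one from $L_2\ge U_2$. Adding, and using (6) and (9), we get
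$$L\ge U+2\varepsilon(1-\operatorname{tr}S)\ge V .$$

**3.** *The first tree is large, and the second is small with $\operatorname{tr}S_2<1/2$.* Apply (7) to the second tree with its masses doubled. This gives $L_2\ge\operatorname{tr}f_0(2A_2)$. Since $L_1\ge V(S_1,e)$, Lemma 5.4 gives the claim. ∎

### 5.5. Proof of Theorem 3.4(ii)

By Lemma 5.1, it suffices to show that $L\ge\ell_J$ for a tree with matrix $I$. Root it anywhere and build it by the three operations. Single vertices have $\|A\|=0$, and the whole tree has $\|A\|=1$.

Consider the first operation that produces $\|A\|\ge1/3$. If it is a shift, stop it at the moment when $\|A\|=1/3$. If it is a union, then $\|A\|\le2/3$. In either case we have cut the tree into two trees with a common root $e$ and matrices $S$ and $I-S$, where $A$ has an eigenvalue in $[1/3,2/3]$. The compression of $I-S$ is $I-A$, so both trees are large.

The symmetry of $\eta$ gives $H(x)+H(1-x)=\varepsilon$, and hence $\xi(S,e)+\xi(I-S,e)=\varepsilon$. By Lemma 5.5 and (9),
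$$L\ge\sum_{i=1}^J\big(f_1(\lambda_i)+f_1(1-\lambda_i)\big)+3\varepsilon-2\varepsilon(J+1).$$
By concavity, every summand is at least $f_1(1)=3\theta-\pi/2+2\varepsilon$. On $[0,2/3]$ we have $f_1=f+H$, so the summand with $\lambda_i\in[1/3,2/3]$ equals $\pi/2+\varepsilon$. Thus
$$L\ge(J-1)\Big(3\theta-\frac\pi2+2\varepsilon\Big)+\frac\pi2+4\varepsilon-2\varepsilon(J+1)=\ell_J .\qquad∎$$

In view of (5), it follows that $\ell(\psi)\ge\ell_J$ for every continuous basis with $\sigma>0$.

## 6. Extremal bases

### 6.1. The shortest tree

We construct a tree of length $\ell_J$ in the nonnegative orthant. Its leaves are the coordinate vectors $o_0,\dots,o_J$, and the edge ending at $o_J$ has length at least $\theta$. For $J=1$ we take a quarter of a circle.

Given the tree for $J$, embed $\mathbb R^{J+1}$ isometrically in $\mathbb R^{J+2}$ by sending $o_J$ to $o=(o_J+o_{J+1})/\sqrt2$ and fixing the other coordinate vectors. On the edge ending at $o$, take the point $z$ at distance $\pi/2-\theta<\theta$ from $o$. Then $\langle z,o\rangle=\sqrt{2/3}$, and so
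$$\langle z,o_J\rangle=\langle z,o_{J+1}\rangle=1/\sqrt3 .$$
Replace the arc from $z$ to $o$ by the arcs from $z$ to $o_J$ and from $z$ to $o_{J+1}$. Each has length $\theta$, so the total length grows by $3\theta-\pi/2$, as required.

This gives equality in Theorem 3.4(ii). The polygon $o_0o_1\dots o_J$ gives equality in part (i).

### 6.2. From a tree to a basis

Let $h$ be a piecewise linear path in the simplex $\{x_j\ge0,\ \sum x_j=1\}$, parametrized by $[0,1]$, whose lines sweep out the above tree. Choose $t_j$ with $h(t_j)=o_j$. Let $\mu_k$ be probability measures with continuous positive densities that converge weakly to $d^{-1}\sum_j\delta_{t_j}$, and let $Q_k$ be their quantile functions. Put
$$G_k=\int hh^\top d\mu_k,\qquad\psi^{(k)}=G_k^{-1/2}\,h\circ Q_k .$$

Then $\psi^{(k)}$ is a Lipschitz basis with $\sigma>0$. It satisfies (a), because the coordinates of $h$ sum to one. Since $G_k\to I/d$, the Lipschitz constant of the map induced by $G_k^{-1/2}$ on lines tends to $1$. Hence $\limsup_k\ell(\psi^{(k)})\le\ell_J$.

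If instead $h$ runs once through the polygon $o_0o_1\dots o_J$, then $\psi^{(k)}$ separates points and $\ell(\psi^{(k)})\to\pi J/2$. In this case $\Upsilon$ almost surely has at most one zero on each of the $J$ segments, and the probability of a zero there tends to $1/2$. So Theorem 3.5 is sharp.

To obtain (b), take any of these bases and let $\chi$ be the inverse of the function $t\mapsto d^{-1}\int_0^t\sigma^2$. A change of variables shows that $\sqrt d\,\gamma\circ\chi$ is a basis. It has constant variance and runs through the same lines in the same order. This completes the proof of Theorem 3.3.

## 7. Discussion

The results can be summarized in three points.

1. For continuous bases, the best constant in the Gumbel limit is $\ell_J/\pi$. The trigonometric basis is not optimal for any $J$.
2. The usual assumption that the correlation of $\Upsilon$ differs from $\pm1$ at distinct points is a real restriction. It raises the best constant to $J/2$, which is strictly larger when $J\ge2$.
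3. Orthonormality and continuity alone force $J/2$ zeros on average.

The comparison concerns the stochastic part of the error, with $J$, $\psi$ and $w$ fixed as $m$ grows. The bases of Section 6 have steep transitions and are only guaranteed to reproduce constants. For a very smooth density, a polynomial basis may therefore be preferable because of its smaller bias.

We have not determined the infimum of $\ell(\psi)$ when the span must contain all polynomials of a given positive degree, or when (a) and (b) are imposed together. The lower bounds of Theorem 3.3 remain valid in both cases.

## Appendix A. Some proofs

### A.1. Proof of Proposition 3.1

**1.** For $x\in D_p$ we have $\sqrt{T\delta}\,(\hat s_n(x)-\mathbb E\hat s_n(x))=\langle Y_p,\varphi_p(x)\rangle$, where
$$Y_p=\frac1{\sqrt{T\delta}}\sum_{k=1}^n\big(\varphi_p(X_{k\Delta}-X_{(k-1)\Delta})-\mathbb E\varphi_p(X_\Delta)\big).$$
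The entries of $\varphi_p$ and $\varphi_p\varphi_p^\top$ have uniformly bounded variation. They are therefore signed mixtures, of uniformly bounded total mass, of indicators of subintervals of $D_p$. By (1), $\mathbb P\{X_\Delta\in B\}=\Delta\nu(B)+O(\Delta^2)$ for every such interval $B$. Put $\rho=\delta+\Delta/\delta$. Then, uniformly in $p$,
$$\frac{\mathbb E\varphi_p(X_\Delta)}{\Delta\delta}=s(x_p)\int_0^1\psi+O(\rho),\qquad\Sigma_p:=\frac{\mathbb E(\varphi_p\varphi_p^\top)(X_\Delta)}{\Delta\delta}=s(x_p)I+O(\rho). \tag{10}$$
Under (a) we have $\langle\int\psi,\psi(t)\rangle=1$, so the first relation gives $\mathbb E\hat s_n-s=O(\rho)$. This is the bias bound quoted in Section 3.

**2.** By the Komlós–Major–Tusnády theorem [8], the centred counting measure of the increments can be coupled with $\sqrt n$ times the Brownian bridge of their law. The error is $O_{\mathbb P}(\ln n)$, uniformly over intervals.

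Write the bridge as $g\mapsto\mathbb B(g)-\mathbb B(1)\mathbb Eg(X_\Delta)$, where $\mathbb B$ is a Gaussian white noise whose intensity is the law of $X_\Delta$. By the mixture representation and (10),
$$\max_p\Big|Y_p-\frac{\mathbb B(\varphi_p)}{\sqrt{\Delta\delta}}\Big|=O_{\mathbb P}\Big(\frac{\ln n}{\sqrt{T\delta}}+\sqrt{\Delta\delta}\Big).$$

**3.** The cells are disjoint, so $\mathbb B(\varphi_p)/\sqrt{\Delta\delta}=\Sigma_p^{1/2}Z^{(p)}$ with independent standard Gaussian vectors $Z^{(p)}$. Define $\zeta_p$ from $Z^{(p)}$. We have $\max_p|Z^{(p)}|=O_{\mathbb P}(\sqrt{\ln m})$, and $s(x)/s(x_p)=1+O(\delta)$ on $D_p$. Also, $\sigma/w$ is bounded and $\sqrt{\Delta\delta}=O(\rho)$. Hence
$$\mathscr Z_n-\max_p\zeta_p=O_{\mathbb P}\Big(\frac{\ln n}{\sqrt{T\delta}}+\rho\sqrt{\ln m}\Big),$$
which is $o_{\mathbb P}(1/\sqrt{\ln m})$ by (2). ∎

### A.2. Proof of Theorem 3.2

Let $w=\sigma$ and $\ell=\ell(\psi)$. We first show that
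$$\mathbb P\{\zeta>u\}\sim\frac\ell\pi e^{-u^2/2},\qquad u\to\infty. \tag{11}$$
For smooth simple curves this is the classical tube asymptotics, and step 1 is a form of Naiman's inequality [12]. We give a proof because our curves may retrace themselves.

**1.** If unit vectors $e,e'$ form an angle $\vartheta$, polar coordinates in their plane give
$$\mathbb P\{\langle Z,e\rangle\le u<\langle Z,e'\rangle\}\le\frac\vartheta{2\pi}e^{-u^2/2}.$$
Join finitely many lines $\gamma(t_i)$ by the tree of Lemma 5.1. If $|\langle Z,\cdot\rangle|$ exceeds $u$ at some vertex, then either it does so at the root, or it passes from a value at most $u$ to a value above $u$ along an edge directed away from the root. Letting the $t_i$ exhaust a dense set, we get
$$\mathbb P\{\zeta>u\}\le\mathbb P\{|Z_0|>u\}+\frac\ell\pi e^{-u^2/2}.$$

**2.** The subset $\Gamma=\{\pm\gamma(t)\}$ of the sphere has $\mathcal H^1(\Gamma)=2\ell$. Each of its points lies in sets of the form $\pm\gamma([t,t'])$ with arbitrarily small positive diameter. Fix $\ell'<\ell$. Vitali's covering theorem for Hausdorff measures [4, Theorem 1.10] gives finitely many disjoint sets $\Gamma_i$ of this form whose diameters sum to more than $2\ell'$. The same then holds for their angular diameters $\vartheta_i$.

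For $e\in\Gamma_i$, let $r(e)$ be the angle between $e$ and a fixed endpoint of a diameter of $\Gamma_i$. Since $\Gamma_i$ is connected, $r$ takes all values in $[0,\vartheta_i]$. Moreover, $\cos(r(e)-r(e'))\ge\langle e,e'\rangle$. By Slepian's inequality,
$$\mathbb P\Big\{\sup_{e\in\Gamma_i}\langle Z,e\rangle>u\Big\}\ge\mathbb P\Big\{\sup_{0\le r\le\vartheta_i}(Z_0\cos r+Z_1\sin r)>u\Big\}\ge\frac{\vartheta_i}{2\pi}e^{-u^2/2}.$$

The sets $\Gamma_i$ are compact and disjoint, so there is $\kappa<1$ with $|e+e'|\le2\kappa$ whenever $e$ and $e'$ lie in different sets. An exceedance on two of the sets thus forces $|Z|>u/\kappa$, which has probability $o(e^{-u^2/2})$. Bonferroni's inequality now gives
$$\liminf_{u\to\infty}e^{u^2/2}\,\mathbb P\{\zeta>u\}\ge\ell'/\pi,$$
and (11) follows.

**3.** Put $u_m(y)=\sqrt{2\ln m+2y}$. By (11),
$$\mathbb P\{\zeta\le u_m(y)\}^m\to\exp\{-\pi^{-1}\ell e^{-y}\}.$$
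A change of order $o(1/\sqrt{\ln m})$ in $u_m(y)$ corresponds to a change of order $o(1)$ in $y$. So Proposition 3.1 transfers this limit to $\mathscr Z_n$.

If $w\ne\sigma$, then $\sigma(t)>w(t)$ for some $t<1$, because both functions are continuous and $\int w^2=\int\sigma^2$. The variable $\Upsilon(t)/w(t)$ then has variance greater than one. Hence $m\,\mathbb P\{\zeta>u_m(y)\}\to\infty$ for every $y$, and the limit is zero. ∎

### A.3. Proof of Proposition 3.6

We follow the argument of Schechtman and Schmuckenschläger [15], adding Jensen's inequality to allow unequal widths. Apply the reasoning that led to (5) to the pair $(\gamma\gamma^\top,w^2/\sigma^2)$. It gives (3) together with $\sum c_ir_i^2\le d$, where $r_i=w(t_i)/\sigma(t_i)$. Taking traces in (3) gives $\sum c_i=d$.

Ball's form of the Brascamp–Lieb inequality [1] states that under (3),
$$\int_{\mathbb R^d}\prod_ig_i(\langle x,e_i\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{c_i}$$
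for nonnegative integrable $g_i$. Take for $g_i$ the standard normal density restricted to $[-ur_i,ur_i]$. The function $F(x)=\mathbb P\{Z_0^2\le x\}$ is increasing and concave, hence log-concave. Therefore
$$\mathbb P\{\zeta\le u\}\le\prod_iF(u^2r_i^2)^{c_i}\le F(u^2)^d .$$
For the histogram, $\zeta=\max_j|Z_j|$, and equality holds. ∎
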